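# Multi-Robot Connected Graph Coverage with Any Number of Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $k$ robots starts at one vertex of a known, undirected, unweighted graph. It must visit every vertex and return, staying connected throughout. Robots may share vertices and edges. We let $k$ be part of the input, together with the communication range $R$ and the number $c$ of robots whose visits count. On a tree with $n$ vertices and height $h$, define $\rho(v)=1+(\sum_u\rho(u)^2)^{1/2}$, where $u$ ranges over the children of $v$. We prove that the optimal coverage time of the tree is, up to absolute constant factors,

$$h+\frac nc+\sum_v\min\Big\{1,\frac{\rho(v)}{kR}\Big\}.$$

We obtain a constant-factor approximation on trees and an $O(\log^2 2k)$-approximation on all graphs, both in time polynomial in $n$ and $k$. For any fixed number $k$ of identical robots of range 1, we also show that the optimal speedup on a large uniformly random tree is $\Theta(k/\log^2 2k)$ with high probability.

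## 1 Introduction

Robot teams that search a damaged building or inspect a mine cannot rely on outside communication infrastructure. The robots must relay each other's messages, and some may carry nothing but a radio. The basic planning question is how much time a larger team saves, and how to realize the saving.

Without a connectivity constraint, the answer is classical. With $k$ robots, covering an $n$-vertex graph takes $\Theta(h+n/k)$ steps, where $h$ is the largest distance from the entry. With the constraint, the answer depends on the shape of the graph. A large star admits a speedup of order $k$. If each of its edges is replaced by a path of length $k$, the speedup drops to a constant.

Sinay et al. (2017) formulated the connected problem on trees and analyzed the speedup on perfect $N$-ary trees. Mutzari, Aumann, and Kraus (2025) gave exact and approximation algorithms with guarantees relative to the optimum, treating the team size as a fixed parameter. We study the problem when the team size is part of the input. In that regime we know of no earlier polynomial-time ratio better than the trivial $O(k)$, even on trees.

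**Our Contributions.** We work in the connected coverage model of Mutzari, Aumann, and Kraus, where the graph is known and robots may share vertices. We extend it with an arbitrary communication range and with robots that only relay. We provide:

(i) an explicit formula for the optimal coverage time of every tree, correct up to absolute constant factors (Theorem 1);

(ii) a polynomial-time constant-factor approximation on trees, with a ratio independent of the team, the range and the degree (Theorem 1);

(iii) a polynomial-time $O(\log^2 2k)$-approximation on arbitrary graphs (Theorem 2);

(iv) the order of the optimal speedup on large uniformly random trees, for any fixed number of identical robots of range 1 (Theorem 3).

The constants in the upper bounds are large, and we have not optimized them.

## 2 Related Work

For unconstrained robots, splitting one tour gives a constant-factor approximation (Frederickson, Hecht, and Kim 1978). Exact optimization is NP-hard even on trees (Fraigniaud et al. 2006). Tour splitting sends robots far apart, so it does not preserve connectivity.

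The closest work is that of Mutzari, Aumann, and Kraus (2025). Their exact algorithm for connected coverage is FPT in the team size, the maximum degree and the treewidth. On trees they give an approximation scheme that solves small sub-trees exhaustively. Its error bound depends on the team and on the degree, and they remove the dependence on the degree for three robots. Their results give finer accuracy than ours for small teams, and allow more general formations. We adapt their tree-cover procedure in Section 6.

Jana, Italiano, and Mandal (2025) study connected coverage by robots on distinct vertices. They give approximations on graphs for constant $k$, and an exact algorithm on trees when each step occupies only one new vertex. Charrier et al. (2020) prove PSPACE-completeness results when movement and communication use different edge sets. For moving a connected team between two given configurations, see Fekete et al. (2023) and Suzuki and Okumura (2026).

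Our techniques have relatives in geometry and probability. Badger and Schul (2025) build Lipschitz maps from nested square packings, and our schedules are maps of this kind. Their packing uses one square per node and can lose a constant factor at each level. We avoid this loss by giving each node a family of squares. Nested well-shaped regions of prescribed areas also appear in treemaps (de Berg, Speckmann, and van der Weele 2014). The recursion for $\rho$ is a tree analogue of the majorizing measure bounds of Talagrand (1990). The nets in Section 7 follow the chaining method (Dudley 1967).

## 3 Multi-Robot Connected Graph Coverage

Let $G=(V,E)$ be a connected, undirected, unweighted graph with $n\ge2$ vertices and an *entry* $s$. Put $h=\max_v\operatorname{dist}(s,v)$. The team has $k$ robots and an integer *range* $R\ge1$. Of the robots, $c\ge1$ are *workers* and the others are *relays*.

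A *configuration* places each robot at a vertex. Two robots are *linked* if their distance in $G$ is at most $R$. The configuration is *connected* if the links form a connected graph on the robots. In one step, each robot waits or crosses an edge. Vertices and edges have no capacity limits.

A *traversal* is a sequence of connected configurations, each one step from the previous one, which starts and ends with all robots at $s$, and in which every vertex is visited by a worker. Its *time* is its number of steps, and $t_{\rm opt}$ is the minimum time. We call the minimization problem MRCGC, or MRCTC when $G$ is a tree. The case $c=k$, $R=1$ is the connected problem of Mutzari, Aumann, and Kraus.

In a *chain traversal*, the robots have a fixed numbering $0,\dots,k-1$, and robots $i$ and $i+1$ are always linked. Our algorithms output chain traversals, while our lower bounds apply to all traversals.

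Some worker must reach a farthest vertex and return. A closed walk of $\tau\ge1$ steps visits at most $\tau$ vertices. Hence

$$t_{\rm opt}\ge 2h,\qquad t_{\rm opt}\ge n/c.\tag{1}$$

An input tree $T$ is rooted at $s$, and $T_v$ consists of $v$ and its descendants. Every sub-tree is rooted at its vertex closest to $s$.

## 4 Load Lemma: Every Vertex Has a Demand

In this section we prove the lower bound on trees. Work below a vertex $v$ needs either many robots or a long time. In the first case many robots pass through $v$. In the second, $v$ must be held for a long time to keep the team connected. The following quantity measures this cost.

**Definition 1.** The *demand* of a vertex $v$ in a rooted forest $F$, and the demand of $F$, are

$$\rho(v)=1+\Big(\sum_{u\text{ child of }v}\rho(u)^2\Big)^{1/2},\qquad \rho(F)=\Big(\sum_{v\text{ root of }F}\rho(v)^2\Big)^{1/2}.$$

For a rooted tree $T$ and $K\ge1$, let $\Phi_K(T)=\sum_{v\in T}\min\{\rho(v),K\}$.

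Thus leaves have demand 1, and $\rho(v)=1+\rho(T_v-v)$. A vertex set is *upward closed* if it contains all ancestors of its members.

**Lemma 2.** Let $F$ be a rooted forest.

(a) $\sum_{v\in F}\rho(v)\le\rho(F)^2\le2\sum_{v\in F}\rho(v)$.

(b) If $F$ is a tree, then $\operatorname{height}(F)<\rho(F)\le|F|$. Deleting leaves does not increase any demand.

(c) If $U$ is upward closed, then $\rho(F)\le\rho(F[U])+\rho(F-U)$.

(d) If $F$ has at most $N$ leaves, and at most $H$ vertices on each root-to-leaf path, then $\rho(F)\le H\sqrt N$.

*Proof.* We have $\rho(v)^2=2\rho(v)-1+\sum_u\rho(u)^2$, where $u$ ranges over the children of $v$. Summing gives $\rho(F)^2=\sum_v(2\rho(v)-1)$, which implies (a). Part (b) is immediate by induction.

We prove (c) by induction on $|F|$. It is trivial if $U$ is empty. If $F$ is one tree with root $v\in U$, then

$$\rho(F)=1+\rho(F-v)\le1+\rho(F[U]-v)+\rho(F-U)=\rho(F[U])+\rho(F-U).$$

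If $F$ has several trees, apply the claim to each and use the triangle inequality for the Euclidean norm.

For (d), each depth contains at most $N$ vertices. Remove the depths one at a time, starting with the roots, and apply (c). ∎

The *load* $L(v)$ of a vertex in a traversal is the number of pairs $(i,t)$ such that robot $i$ is at $v$ at time $t$.

**Lemma 3 (Load Lemma).** In every traversal of a tree by $K$ robots of range 1, each vertex satisfies $L(v)\ge\min\{\rho(v)/2,K\}$.

*Proof.* Call $v$ *light* if some robot never visits it. If $v$ is not light, then $L(v)\ge K$. Every robot that enters $T_v$ visits $v$, so descendants of light vertices are light. We show by induction from the leaves that $L(v)\ge\rho(v)/2$ for light $v$.

Let $m$ be the number of robots that ever enter $T_v$. Let $\theta$ be the number of times at which $T_v$ contains a robot. Clearly $m\le L(v)$. Some robot is always outside $T_v$, so connectivity forces $v$ to be occupied whenever $T_v$ is. Thus $\theta\le L(v)$, and

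$$\sum_{w\in T_v}L(w)\le m\theta\le L(v)^2.$$

By induction and Lemma 2(a),

$$\Big(L(v)-\frac12\Big)^2\ge L(v)^2-L(v)\ge\frac12\sum_{w\in T_v-v}\rho(w)\ge\frac{(\rho(v)-1)^2}{4}.$$

Since $L(v)\ge1$, taking square roots finishes the proof. ∎

**Proposition 4.** On a tree, $\Phi_{kR}(T)/(kR)\le3t_{\rm opt}$.

*Proof.* Take an optimal traversal. Replace each robot by $R$ robots, placed at its position and at the next $R-1$ ancestors. Here $s$ counts as its own parent. The parent map does not increase distances, so the new robots move legally.

If $\operatorname{dist}(p,q)\le R$, every interior vertex of the path from $p$ to $q$ is an ancestor of $p$ or of $q$ at distance less than $R$. The new configurations are therefore connected with range 1.

With $K=kR$, Lemma 3 gives $K(t_{\rm opt}+1)=\sum_vL(v)\ge\Phi_K(T)/2$. The claim follows because $t_{\rm opt}\ge2$. ∎

## 5 Sheet Lemma: Demands Can Be Met

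We now show that $O(\rho(P))$ robots can cover a tree $P$ in $O(\rho(P))$ steps. We draw the schedule in the plane, with one axis for robots and one for time.

**Definition 5.** An *$m$-sheet* of a rooted tree $P$ is a surjection $\varphi:\{0,\dots,m\}^2\to V(P)$ such that:

1. Points at $\ell_\infty$-distance 1 have equal or adjacent images.
2. Points with a coordinate equal to $0$ or $m$ are mapped to the root.

Placing robot $i$ at $\varphi(i,t)$ at time $t$, for $0\le i<m$, gives a chain traversal of $P$ by $m$ workers of range 1 in $m$ steps.

Intuitively, each vertex receives a region of the plane, keeps a border of width 1, and divides the rest among its children. We can afford a border of area $O(\sqrt A)$ in a region of area $A$. We cannot afford to waste a constant fraction of the area at every level. So we need a class of regions with short borders that is preserved by both operations.

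A *square* is a set $[\alpha,\alpha+z)\times[\beta,\beta+z)$ with real side $z>0$. If $z>2$, its *core* is $[\alpha+1,\alpha+z-1)\times[\beta+1,\beta+z-1)$. Otherwise it has no core.

**Definition 6.** A finite family $\mathcal Q$ of disjoint squares is *thin* if, for every $x>0$, at most 15 of its squares have side in $(x,2x]$. We write $\mathcal Q^-$ for the family of its cores.

**Lemma 7.** If $\mathcal Q$ is thin and has area $A$, then $\mathcal Q^-$ is thin and has area at least $A-31\sqrt A$.

*Proof.* A core with side in $(x,2x]$ comes from a square with side in $(x+2,2(x+2)]$. Hence $\mathcal Q^-$ is thin.

List the sides in $\mathcal Q$ as $z_1\ge z_2\ge\cdots$, padded with zeros. Thinness gives $z_{i+15}\le z_i/2$. By Cauchy–Schwarz,

$$\sum_i z_i\le2(z_1+\dots+z_{15})\le2\sqrt{15A}.$$

A square of side $z$ loses area at most $4z$, and $8\sqrt{15}<31$. ∎

**Algorithm 1: Split**

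*Input:* a thin family $\mathcal Q$, and $a_1,\dots,a_d\ge0$ with $\sum_i a_i\le\operatorname{area}(\mathcal Q)$.

1. Put the squares of $\mathcal Q$ in a pool. Set $\mathcal Q_i=\emptyset$ and $b_i=a_i$ for all $i$.
2. While some $b_i\ge1$, take a largest square $Q$ from the pool.
   - If $\operatorname{area}(Q)\le b_j$ for some $j$, add $Q$ to $\mathcal Q_j$ and subtract its area from $b_j$.
   - Otherwise, return the four quarters of $Q$ to the pool.

**Lemma 8.** Split terminates. The families $\mathcal Q_i$ are thin, occupy disjoint parts of $\bigcup\mathcal Q$, and satisfy $a_i-1<\operatorname{area}(\mathcal Q_i)\le a_i$.

*Proof.* The area of the pool is always at least $\sum_i b_i$, so the pool is nonempty when needed. Only squares of area greater than 1 are quartered, so the loop ends. Disjointness and the area bounds are then immediate.

For thinness, fix $i$ and $x$. If no quartering creates a side in $(x,2x]$, then all squares of $\mathcal Q_i$ in this range come from $\mathcal Q$. There are at most 15 of them.

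Otherwise, consider the first quartering that does. It cuts a square of side $z\in(2x,4x]$. The largest side in the pool never increases, so no square of side at most $2x$ has yet been assigned. At this moment $b_i<z^2\le16x^2$. Each square in the range has area greater than $x^2$, so $\mathcal Q_i$ receives at most 15 of them. ∎

**Lemma 9 (Sheet Lemma).** Every rooted tree $P$ has an $m$-sheet for every integer $m\ge32\rho(P)$.

*Proof.* Working down from the root, we assign to each vertex a thin family $\mathcal Q_v$ with

$$(32\rho(v))^2-1<\operatorname{area}(\mathcal Q_v)\le(32\rho(v))^2.$$

The root receives the single square $[0,32\rho(P))^2$. Given $\mathcal Q_v$, Lemma 7 and $\rho(v)\ge1$ yield

$$\operatorname{area}(\mathcal Q_v^-)>1024\rho(v)^2-1-992\rho(v)\ge1024(\rho(v)-1)^2+31.\tag{2}$$

The right side equals $31+\sum_u(32\rho(u))^2$, summed over the children of $v$. Applying Split to $\mathcal Q_v^-$ therefore gives the families of the children.

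Write $A_v=\bigcup\mathcal Q_v$ and $C_v=\bigcup\mathcal Q_v^-$. For a lattice point $p$, the vertices $v$ with $p\in C_v$ form a path from the root, possibly empty. Let $\varphi(p)$ be the last vertex of this path, or the root if the path is empty. Condition 2 of Definition 5 holds because the core of the root square is $[1,32\rho(P)-1)^2$.

For Condition 1, let $\|p-q\|_\infty=1$ and $v=\varphi(p)$. If $v$ is not the root, then $p\in C_v$, so $q\in A_v$. Thus $q$ lies in $C_{\operatorname{parent}(v)}$ and in no region of a sibling of $v$. Hence $\varphi(q)$ is the parent of $v$ or lies in $P_v$. This conclusion also holds if $v$ is the root, and it holds with $p$ and $q$ exchanged. So either one image is the parent of the other, or the images are equal.

Finally, a thin family with all sides at most 1 has area at most $15(1+\frac14+\frac1{16}+\cdots)=20$. By (2), every $C_v$ contains a square of side greater than 1, and hence a lattice point. Every leaf is therefore in the image of $\varphi$. The image is connected by Condition 1 and contains the root, so it is all of $P$. ∎

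## 6 Approximating MRCTC within a Constant

A single sheet may need too many robots, or it may leave most of the team idle. Three tasks remain:

1. Cut the tree into pieces of a prescribed demand.
2. Run their sheets in sequence or in parallel.
3. Account for relays and for the range.

For the first task we use the TreeCover procedure of Mutzari, Aumann, and Kraus (2025), with demand in place of size.

**Algorithm 2: DemandCover$(v,\sigma)$**

1. Set $Q=\{v\}$.
2. For each child $u$ of $v$:
   - Attach the tree $Q_u$ returned by DemandCover$(u,\sigma)$ below $v$ in $Q$.
   - If $\rho(Q)\ge\sigma$, output $Q$ as a *piece* and reset $Q=\{v\}$.
3. Return $Q_v=Q$.

We run the procedure at $s$, and take $Q_s$ as one last piece.

**Lemma 10.** Let $\sigma\ge2$. Every vertex other than $s$ is a non-root vertex of exactly one piece. Every piece has demand less than $2\sigma$. The number of pieces is at most $1+8\Phi_\sigma(T)/\sigma^2$.

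*Proof.* Each edge enters exactly one piece, which gives the first claim. Before an attachment, both $Q$ and $Q_u$ have demand less than $\sigma$. Lemma 2(c) gives the second claim.

Every piece $P$ except the last has $\rho(P)\ge\sigma$. Let $v$ be its root. The sub-tree of $P$ at a vertex $w\ne v$ is $Q_w$, and $\rho(Q_w)\le\min\{\rho(w),\sigma\}$, where $\rho(w)$ is computed in $T$. By Lemma 2(a),

$$\sigma^2/4\le(\sigma-1)^2\le\rho(P-v)^2\le2\sum_{w\in P-v}\min\{\rho(w),\sigma\}.$$

Summing over these pieces gives the third claim. ∎

### 6.1 Chain Algorithm

**Proposition 11.** A tree $T$ of height $h\ge1$ has a chain traversal by $K$ workers of range 1 in time $O(b)$, where $b=h+\Phi_K(T)/K$.

*Proof.* If $K<128$, the robots follow a depth-first tour together. This takes at most $2n\le2\Phi_K(T)\le256b$ steps. Assume now that $K\ge128$.

*Case $K\le161b$: pieces in sequence.* Apply Lemma 10 with $\sigma=K/64$. There are $q=O(1+\Phi_K(T)/K^2)$ pieces, and each has a $K$-sheet by Lemma 9.

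Each piece root other than $s$ is a non-root vertex of another piece. By Lemma 2(b), it is at distance less than $2\sigma$ from the root of that piece. So the smallest sub-tree containing all piece roots has at most $2\sigma q$ edges.

The robots follow a depth-first tour of this sub-tree together. On first reaching a vertex, they execute the sheets of the pieces rooted there. The total time is at most

$$4\sigma q+Kq=O(K+\Phi_K(T)/K)=O(b).$$

*Case $K>161b$: pieces in parallel.* Apply Lemma 10 with $\sigma=2b\le K$. The number of pieces is

$$q\le1+2\Phi_K(T)/b^2\le3K/b.$$

Extend each piece by the path from its root to $s$. Its demand is then less than $2\sigma+h\le5b$, so it has an $m$-sheet with $m=\lceil160b\rceil\le161b<K$.

Divide the chain into $\lfloor K/m\rfloor\ge K/(2m)$ blocks of $m$ consecutive robots. Leftover robots wait at $s$. In each round of $m$ steps, every block executes a new sheet, or waits if none is left. The first robot of a block stays at $s$, and the last stays within distance 1 of $s$. The whole team therefore remains a chain. At most $\lceil6m/b\rceil=O(1)$ rounds are needed. ∎

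### 6.2 Workers and Relays

We handle a general team by planning for a chain of virtual robots and letting the real robots follow some of them. Long tails added to the tree force the workers to visit every vertex. Put

$$B=h+\frac nc+\frac{\Phi_{kR}(T)}{kR}.$$

**Lemma 12.** Every instance of MRCTC has a chain traversal of time $O(B)$.

*Proof.* Let $K=\min\{kR,c\lceil B\rceil\}$ and $\lambda=\lceil2K/c\rceil$. Since $K\ge c$, we have $\lambda\le3K/c$. Also $\lambda\le4B$.

We claim that $\Phi_K(T)/K\le2B$. This is clear if $K=kR$. Otherwise $K\ge cB$, and Lemma 2(b) gives

$$\Phi_K(T)\le\sum_v|T_v|\le n(h+1)\le2cB^2.$$

*Adding tails.* Cut a depth-first tour of $T$ into $g\le2n/\lambda+1$ walks of at most $\lambda$ steps each. For each walk, attach to its first vertex a path of $2\lambda$ new vertices, called its *tail*. Call the resulting tree $T^*$.

Define $\pi:T^*\to T$ to be the identity on $T$. It sends the $j$th vertex of a tail to the position of the corresponding walk after $j$ steps, or to the final position if the walk has ended. The map $\pi$ does not increase distances.

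Let $H$ be the upward closed set of vertices whose demand in $T$ is at least $K$. By Lemma 2(c,d),

$$\rho(T^*-H)\le\rho(T-H)+2\lambda\sqrt g.$$

Applying Lemma 2(a) to both forests gives

$$\Phi_K(T^*)\le K|H|+\rho(T^*-H)^2\le4\Phi_K(T)+8\lambda^2g\le4\Phi_K(T)+16\lambda n+8\lambda^2.$$

Thus $\Phi_K(T^*)/K=O(B)$. The height of $T^*$ is at most $h+2\lambda=O(B)$. By Proposition 11, a chain of $K$ virtual robots of range 1 covers $T^*$ in time $O(B)$.

*Placing the real robots.* Real robot $i$ follows the image under $\pi$ of virtual robot $\lfloor iK/k\rfloor$. Consecutive real robots are at distance at most $\lceil K/k\rceil\le R$, so they form a chain.

Give the workers the distinct numbers $i_j=\lfloor jk/c\rfloor$ for $0\le j<c$, and put $i_c=k$. Since $i_{j+1}-i_j\le2k/c$, the indices $\lfloor i_jK/k\rfloor$ run from $0$ to $K$ with gaps at most $\lambda$. So every virtual robot is always within distance $\lambda$ of one that a worker follows.

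When the tip of a tail is visited, the virtual robot of some worker is therefore at least $\lambda$ steps into the tail. It started at $s$, so it has visited the attachment vertex and the first $\lambda$ tail vertices. That worker has visited the whole corresponding walk. The walks cover $T$. ∎

**Running time.** To avoid irrational numbers, the algorithms use the integers $\bar\rho(v)=1+\lceil(\sum_u\bar\rho(u)^2)^{1/2}\rceil$. By induction, $\rho\le\bar\rho\le2\rho$. The proof of Lemma 9 works with $\bar\rho$, since $(\bar\rho(v)-1)^2\ge\sum_u\bar\rho(u)^2$. In Lemma 10, every piece then has $\bar\rho(P)<2\sigma$. Every piece but the last has $\rho(P)\ge\max\{2,\sigma/2\}$, so the constant 8 becomes 32. The values $b$ and $B$ are overestimated by a factor of at most 2. Only constants change.

The tree $T^*$ has $O(n)$ vertices, and $K=O(kn)$. Each call to Split makes $O(n^2)$ quarterings, because every new square has area greater than $1/4$. Each square arises through $O(\log n)$ halvings, so its coordinates have $O(\log n)$ bits. The construction is therefore polynomial in $n$ and $k$.

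Combining (1), Proposition 4 and Lemma 12 gives the main result.

**Theorem 1.** There is an absolute constant $C$ with the following property. For every rooted tree with $n\ge2$ vertices and height $h$, all $1\le c\le k$ and all $R\ge1$, the quantity

$$B=h+\frac nc+\sum_v\min\Big\{1,\frac{\rho(v)}{kR}\Big\}$$

satisfies $B/5\le t_{\rm opt}\le CB$. A chain traversal of time at most $CB$ can be computed deterministically in time polynomial in $n$ and $k$.

## 7 Approximating MRCGC on All Graphs

On a general graph, we construct a spanning tree of small demand and apply Theorem 1. The optimum may exploit cycles, so we need a separate lower bound.

Put $K=kR$ and $J=\lceil\log_2K\rceil$. For $0\le j\le J$, greedily choose a maximal set $P_j\ni s$ whose vertices are at pairwise distance at least $2^j$. Then $P_0=V$, and every vertex is at distance less than $2^j$ from $P_j$. Define

$$N_j=|P_j|-1,\qquad \Psi=\frac1K\max_{0\le j\le J}4^jN_j.$$

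**Lemma 13.** We have $t_{\rm opt}\ge\Psi/16$, and $N_j\le2n/2^j$ for every $j$.

*Proof.* Fix $j$, and let $r=2^j\le2K$. The balls $D_p=\{v:\operatorname{dist}(p,v)<r/2\}$, for $p\in P_j\setminus\{s\}$, are disjoint. Each contains at least $r/2$ vertices of a shortest path from $p$ to $s$. This proves the second claim.

In an optimal traversal, some robot is at $p$ at a time $t_p\ge r$. The interval $[t_p-r/4,t_p]$ contains at least $r/4$ integer times, all positive. At each of them, this robot is within distance $r/4$ of $p$.

At each such time, $D_p$ contains at least $r/(4R)$ robots. This is clear if it contains all $k$ robots. Otherwise, follow a simple path of links from our robot until it first leaves $D_p$. This takes at least $r/(4R)$ links, and each starts at a different robot in $D_p$.

Counting robot–time pairs over all the balls gives $k\,t_{\rm opt}\ge N_jr^2/(16R)$. ∎

**Algorithm 3: NetTree**

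1. Start with the tree $\{s\}$. While it misses a point of $P_J$, add a shortest path from the tree to the nearest missing point. Call the result $S_J$.
2. For $j=J-1,\dots,0$, grow a breadth-first forest in $G$ from the vertices of $S_{j+1}$. Obtain $S_j$ from $S_{j+1}$ by adding the forest paths to all points of $P_j$.
3. Return the spanning tree $T=S_0$.

**Lemma 14.** The tree $T$ has height at most $4h+2\Psi$, and

$$\Phi_K(T)/K=O\big(1+n/k+\Psi\log^2 2k\big).$$

*Proof.* Assign each vertex to a nearest point of $P_J$. During Step 1, some edge of $G$ joins a vertex assigned to an included point to a vertex assigned to a missing point. Each added path therefore has length less than $2^{J+1}$. Since $2^J\ge K$, the tree $S_J$ has at most $2^{J+1}N_J\le2\Psi$ edges.

For $j<J$, the forest $F_j=S_j-V(S_{j+1})$ has at most $N_j$ leaves, and at most $2^{j+1}$ vertices on each root-to-leaf path. It is empty unless $N_j>0$, in which case $2^j\le h$. Summing over $j$ proves the height bound.

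Let $F=T-V(S_J)$. Removing $F_{J-1},\dots,F_0$ in turn and using Lemma 2(c,d), we get

$$\rho(F)\le\sum_{j<J}2^{j+1}\sqrt{N_j}.$$

By Lemma 13, the terms with $2^j<R$ sum to $O(\sqrt{nR})$. The other terms have $R\le2^j<kR$. There are at most $\lceil\log_2k\rceil$ of them, and each is at most $2\sqrt{K\Psi}$. Hence

$$\rho(F)^2=O(nR+K\Psi\log^2 2k).$$

Finally, $\Phi_K(T)\le K|V(S_J)|+\rho(F)^2$ by Lemma 2(a). ∎

Distances in $G$ are at most those in $T$, so a traversal of $T$ is also a traversal of $G$. Together with (1) and Theorem 1, the two lemmas give the following.

**Theorem 2.** For every connected graph with $n\ge2$ vertices, all $1\le c\le k$ and all $R\ge1$,

$$\max\Big\{2h,\frac nc,\frac\Psi{16}\Big\}\le t_{\rm opt}\le O\Big(h+\frac nc+\Psi\log^2 2k\Big).$$

A chain traversal meeting the upper bound can be computed in time polynomial in $n$ and $k$. In particular, MRCGC has an $O(\log^2 2k)$-approximation.

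Appendix A shows that both ends of this estimate are attained, up to constants. It remains open whether a different algorithm achieves a constant ratio on all graphs.

## 8 Applications

The two theorems have several direct consequences.

1. *Tethered teams.* Suppose the robots are joined in one chain by links of range $R$, in an order chosen by the planner. Compared with links that may change at every step, this costs at most a constant factor on trees and $O(\log^2 2k)$ on general graphs.

2. *Perfect trees.* In a perfect $N$-ary tree with $N\ge2$, at most $n/N^i$ vertices have height $i$, and each has demand $O(N^{i/2})$. Thus $\Phi_K=O(n)$ for all $K$, and $t_{\rm opt}=\Theta(h+n/c)$. On the trees analyzed by Sinay et al. (2017), connectivity costs only a constant factor.

3. *Base stations.* On a tree with $c=k\ge2\lceil h/R\rceil$, requiring $s$ to be always occupied changes the optimum by at most a constant factor. Reserve $\lceil h/R\rceil$ robots, and plan for the others. This at most doubles $B$. The $j$th reserved robot follows the $(jR)$th ancestor of robot $0$.

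A typical tree behaves differently from a perfect one. The proof of the next theorem is in Appendix B.

**Theorem 3.** There are absolute constants $\alpha,\beta>0$ such that the following holds for every fixed $k$, with $c=k$ and $R=1$. For a uniformly random rooted labelled tree on $n$ vertices, with probability tending to 1 as $n\to\infty$,

$$\alpha\,\frac{n\log^2 2k}{k}\le t_{\rm opt}\le\beta\,\frac{n\log^2 2k}{k}.$$

One robot needs $2(n-1)$ steps, so the optimal speedup is $\Theta(k/\log^2 2k)$.

Our schedules may place many robots on one vertex. The upper bounds therefore do not cover collision avoidance or limited edge capacities.

## Appendix A: Examples for Theorem 2

Let $c=k=2^d$ and $R=1$, with $d\ge4$.

**The lower end.** Take the $k\times k$ grid, entered at a corner. The robots spread along one side, sweep across, and retrace their steps. Thus $t_{\rm opt}=\Theta(k)$. Also $\Psi=\Theta(k)$, by Lemma 13 and the term $j=0$.

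**The upper end.** Let $H_0$ be one vertex. Form $H_i$ by joining a new root to the roots of four copies of $H_{i-1}$, using paths of length $2^i$. The tree $H_d$ has $\Theta(k^2)$ vertices and height $\Theta(k)$.

For $j\le d$, it consists of $4^{d-j}$ copies of $H_j$ and, for each $j<i\le d$, of $4^{d-i+1}$ paths of length $2^i$. Each copy is a union of $O(1)$ sets of diameter less than $2^j$. Each path contains $O(2^{i-j})$ points of $P_j$. Hence $N_j=O(4^{d-j})$, and $\Psi=\Theta(k)$.

The recursion $\rho(H_i)=1+2(\rho(H_{i-1})+2^i-1)$ gives $\rho(H_i)=i2^{i+1}+1$. Excluding their top vertices, the paths of length $2^i$ contain $4^{d-i+1}2^i$ vertices, each of demand at least $(i-1)2^i$. This lower bound is at most $k$ when $i\le d/2$. Therefore

$$\Phi_k(H_d)\ge4^{d+1}\sum_{1\le i\le d/2}(i-1)=\Omega(k^2\log^2k).$$

Proposition 4 gives $t_{\rm opt}=\Omega(k\log^2k)$.

## Appendix B: Omitted Proof for Random Trees

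*Proof of Theorem 3.* Let $\mathcal T$ be the Galton–Watson tree with Poisson(1) offspring, which is almost surely finite. We use the fringe theorem (Aldous 1991; see also Janson 2012). For every finite rooted tree $P$, the fraction of vertices $v$ in a uniformly random rooted labelled tree with $T_v\cong P$ converges in probability to $\Pr(\mathcal T\cong P)$.

Put $X=\rho(\mathcal T)$ and $f(x)=\mathbb E\min\{X,x\}$. Since $\min\{\rho,k\}$ is bounded, $\Phi_k(T)/n\to f(k)$ in probability. Every tree satisfies $n\le\Phi_k(T)$. It also satisfies $h\le k+\Phi_k(T)/k$, because all but the last $k$ vertices of a deepest path have demand at least $k$.

By Theorem 1, it suffices to show that $f(x)\asymp\log^2 2x$ for $x\ge1$. Here $\asymp$ denotes equality up to absolute constant factors.

For $x>0$, let $u(x)=1-\mathbb Ee^{-X^2/x^2}\in(0,1)$. The variable $(X-1)^2$ is a sum of a Poisson(1) number of independent copies of $X^2$. Therefore

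$$\mathbb E\big[e^{-(X-1)^2/x^2}-e^{-X^2/x^2}\big]=e^{-u(x)}-1+u(x)\in\Big[\frac{u(x)^2}3,\frac{u(x)^2}2\Big].$$

The expression inside the expectation equals $\int_{X-1}^X(2y/x^2)e^{-y^2/x^2}\,dy$. It is nonnegative and at most $2\min\{X,x\}/x^2$. When $X\le x$, it is at least $X/(ex^2)$. Moreover, $\Pr(X>x)\le2u(x)$. Writing $w=xu(x)$, we obtain

$$\frac{w^2}6\le f(x)\le\frac e2w^2+2w.$$

For $x\ge1$ we have $f(x)\ge1$, which forces $w\ge1/3$. Hence $f(x)\asymp w^2$, that is, $u(x)\asymp\sqrt{f(x)}/x$.

Let $U(x)=\int_0^xu(y)\,dy$. We have $1-e^{-X^2/y^2}\asymp\min\{1,X^2/y^2\}$. The integral of the right side over $(0,x)$ lies between $\min\{X,x\}$ and $2\min\{X,x\}$. Thus $U(x)\asymp f(x)$, and for $x\ge1$,

$$\frac{d}{dx}\sqrt{U(x)}=\frac{u(x)}{2\sqrt{U(x)}}\asymp\frac1x.$$

Since $U(1)\asymp f(1)=1$, integration gives $f(x)\asymp(1+\ln x)^2$. ∎
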